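# On the convergence rates of particle filters with Laplace and Kalman importance distributions in Poisson regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Laplace and Kalman importance distributions are known to give unbounded weights in time-varying Poisson regression. We determine how fast the resulting particle filters converge in the number of particles $N$. We assume a nondegenerate Gaussian state model with invertible transition matrices, fixed time and data, and conditionally independent resampling at every step. The mean square error of the filter mean is then $\exp\{-(\kappa+o(1))(\log N)^{2/3}\}$ for the Laplace approximation and $\exp\{-(\kappa'+o(1))(\log\log N)^2\}$ for the extended Kalman update. Both rates are slower than every power of $N$. The constants solve explicit minimization problems that do not involve the observed counts. For Kalman updates with a nonzero linearization residual, we obtain a polynomial rate for bounded test functions. Its exponent is sharp for sufficiently high error moments in time-invariant models.

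*Keywords:* Particle filter; rate of convergence; importance sampling; heavy tails; Poisson regression.

## 1. INTRODUCTION

The subject of this paper is the accuracy of particle filters that propose their particles from a Gaussian approximation of the optimal importance distribution. The usual constructions are a Kalman-type update and the Laplace approximation (Doucet et al., 2000; van der Merwe et al., 2000; Cappé et al., 2005). We study both in the model

$$y_k\sim \mathrm{Poisson}(\exp(\beta_k^Tx_k)),\tag{1}$$

$$x_k\sim\mathcal N(A_kx_{k-1},Q_k),\qquad x_0\sim\mathcal N(m_0,P_0),\tag{2}$$

where $x_k\in\mathbb R^n$ and $k\ge1$. **Throughout, $P_0$ and $Q_k$ are positive definite, $A_k$ is invertible, $\beta_k\ne0$, and the counts $y_k$ are arbitrary but fixed.**

For a bounded test function, the $p$th moment of the error is $O(N^{-p/2})$ when the weights are bounded or satisfy suitable moment conditions (Crisan and Doucet, 2002; Del Moral, 2004; Mbalawata and Särkkä, 2016). Kokkala and Särkkä (2015) proved that Kalman and Laplace weights are unbounded in (1)–(2), and that Laplace weights also violate the moment condition. They restored boundedness with a split-Gaussian distribution. Their results show that sufficient conditions fail, but give no bound in either direction on the error of the Gaussian filters. Related difficulties for Gaussian approximations of whole paths are studied by Koopman et al. (2009), Pitt et al. (2013) and Chan (2026).

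Convergence in probability needs no extra moments of the weights (Douc and Moulines, 2008; Rohrbach and Jack, 2022), so the open question is the rate. For one stage of importance sampling, Chatterjee and Diaconis (2018) relate the required sample size to the tail of the weight under the target. For sequential Monte Carlo, Golowich et al. (2026) bound the total variation bias from above by similar tail probabilities. Neither work gives a lower bound for the interacting filters considered here.

Our main result, Theorem 10, gives upper and lower bounds that agree on the logarithmic scale, including the constant. At every fixed time and for every $p\ge1$, the $p$th moment of the error of the filter mean is

$$\exp\{-(\kappa+o(1))(\log N)^{2/3}\}\quad\text{and}\quad\exp\{-(\kappa'+o(1))(\log\log N)^2\}$$

for the Laplace and extended Kalman importance distributions, respectively. The same rates hold for the filter probability of a ball. Thus the classical error bound is itself false for these filters, and no other power of $N$ can replace it. Theorem 11 treats Kalman updates with a nonzero linearization residual, and Corollary 12 treats almost sure convergence.

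## 2. PARTICLE FILTERS AND THEIR ERRORS

### 2.1 Particle filtering

Write $f_j$ for the transition density, $g_j(x_j)=p(y_j\mid x_j)\in(0,1]$ for the likelihood, and $q_j(x_j\mid x_{j-1})>0$ for the importance density. The unnormalized weight is $W_j=g_jf_j/q_j$, and we put $W_0=1$.

Let $\gamma_j$ be the measure on paths $x_{0:j}$ with density $p(x_{0:j},y_{1:j})$. Let $Z_j\le1$ be its mass and let $\pi_j=\gamma_j/Z_j$. A test function or set in $\mathbb R^n$ refers to the last state of the path. In particular, $\pi_j(\mathrm{id})$ is the filter mean.

The algorithm starts from $N$ independent, equally weighted draws of $x_0$. Let $\mathcal F_j$ denote its history through step $j$. That step has three parts.

1. Draw $N$ ancestors, independently given $\mathcal F_{j-1}$, so that the expected number of copies of each particle is $N$ times its normalized weight.
2. Extend the chosen paths independently using $q_j$, obtaining paths $X_j^{(1)},\dots,X_j^{(N)}$.
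3. Let $\pi_j^N$ give $X_j^{(i)}$ a probability proportional to $W_j(X_j^{(i)})$.

Multinomial, stratified and residual resampling all satisfy the first requirement. Given $\mathcal F_{j-1}$, the new paths are independent and

$$\frac1N\sum_i\mathbb E[\psi(X_j^{(i)})\mid\mathcal F_{j-1}]=\iint\psi\,q_j\,dx_j\,\pi^N_{j-1}(dx_{0:j-1}).\tag{3}$$

The likelihood estimate is $Z_j^N=\prod_{l=1}^jN^{-1}\sum_iW_l(X_l^{(i)})$, and we set $\gamma_j^N=Z_j^N\pi_j^N$.

Fix the final time $k\ge1$. For a possibly vector-valued function $\psi$ of $x_{0:k}$, define

$$h_j^\psi(x_{0:j})=\int\psi\prod_{l=j+1}^kg_lf_l\,dx_{j+1:k},\qquad M_j(\psi)=\gamma_j^N(h_j^\psi).$$

We abbreviate $h_j^1=p(y_{j+1:k}\mid x_j)$ to $h_j$. For $j\ge1$,

$$M_j(\psi)=\frac{Z^N_{j-1}}N\sum_i(W_jh_j^\psi)(X_j^{(i)}).\tag{4}$$

By (3), for integrable $\psi$ this is a martingale running from $M_{-1}(\psi):=\gamma_k(\psi)$ to $M_k(\psi)=\gamma_k^N(\psi)$. This decomposition is standard (Del Moral, 2004).

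Below, $|\cdot|$ is the Euclidean norm. Constants $C$ and $o(1)$ terms may depend on all fixed quantities, including $k$ and the data.

### 2.2 An upper bound by truncation

The first lemma applies the classical truncation argument to each martingale increment. Similar truncations underlie the upper bounds of Chatterjee and Diaconis (2018) and Golowich et al. (2026).

**Lemma 1.** (Truncation). If $\gamma_k(|\psi|^2)<\infty$, $T\ge1$ and $0\le j\le k$, then

$$\mathbb E|M_j(\psi)-M_{j-1}(\psi)|\le2\gamma_k(|\psi|1_{\{W_j>T\}})+\sqrt{T\gamma_k(|\psi|^2)/N}.\tag{5}$$

**Proof.** Since $g_l\le1$, we have $|h_j^\psi|^2\le h_j^{|\psi|^2}$. For $j=0$, the claim follows by computing the variance of an independent average.

For $j\ge1$, split $\psi$ into $\psi'=\psi1_{\{W_j\le T\}}$ and $\psi''=\psi-\psi'$. The inequality $|M_l(\psi'')|\le M_l(|\psi''|)$, for $l=j-1,j$, gives the first term of (5). Next, $|W_jh_j^{\psi'}|^2\le TW_jh_j^{|\psi|^2}$. Conditional independence and (3) therefore give

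$$\mathbb E[|M_j(\psi')-M_{j-1}(\psi')|^2\mid\mathcal F_{j-1}]\le\frac TN\,Z^N_{j-1}M_{j-1}(|\psi|^2).$$

Take square roots and expectations, and use the Cauchy–Schwarz inequality with $\mathbb EZ_{j-1}^N=Z_{j-1}\le1$. ∎

Taking $T=\sqrt N$ recovers the known fact that $Z_k^N\to Z_k$ and $\pi_k^N(\psi)\to\pi_k(\psi)$ in probability. We also have

$$\mathbb P(Z_k^N<Z_k/2)\le CN^{-1/2}.\tag{6}$$

Indeed, fix $T$ so large that $\psi=1_{\{\max_jW_j\le T\}}$ satisfies $\gamma_k(\psi)\ge3Z_k/4$. Then use $Z_k^N\ge\gamma_k^N(\psi)$, (5) and Markov's inequality.

### 2.3 A lower bound from one heavy particle

An error made at step $j$ matters only if it survives until step $k$. Let $K_j(x,\cdot)$ be the law of $x_k$ given $x_j=x$ and $y_{j+1:k}$, so that $K_j(x,\phi)=h_j^\phi(x)/h_j(x)$.

**Lemma 2.** (Distant states are not forgotten). Let $j\le k$ and let $B\subset\mathbb R^n$ be a ball. As $|x|\to\infty$, we have $K_j(x,B)\to0$ and $|K_j(x,\mathrm{id})|\to\infty$.

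**Proof.** The case $j=k$ is immediate. Otherwise, write the conditional density of $X=x_{j+1:k}$ as $e^{-V}$. The likelihoods are log-concave and the Gaussian precision matrix does not depend on $x$. Hence $\nabla^2V\ge\omega\,\mathrm{Id}$ for some $\omega>0$ independent of $x$. If $x^*$ is the mode, strong convexity and integration by parts give

$$\omega\,\mathbb E|X-x^*|^2\le\mathbb E[(X-x^*)^T\nabla V(X)]=n(k-j).$$

It thus suffices to show that $|x_k^*|\to\infty$.

Put $x_j^*=x$ and $d_l=Q_l^{-1}(x_l^*-A_lx_{l-1}^*)$. For $j<l\le k$, the equation $\nabla V(x^*)=0$ and the definition of $d_l$ give

$$d_l=A_{l+1}^Td_{l+1}+\beta_l(y_l-e^{\beta_l^Tx_l^*}),\qquad x_{l-1}^*=A_l^{-1}(x_l^*-Q_ld_l),$$

where the term with $d_{k+1}$ is omitted. Solved backwards, these equations express $x$ as a continuous function of $x_k^*$, defined on all of $\mathbb R^n$. So $x$ is bounded whenever $x_k^*$ is. ∎

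Fix a ball $B$ and $0<\varepsilon<\pi_k(B)$. We call

$$\mathcal E_k=\{\pi_k^N(B)\le\varepsilon,\ \ |\pi_k^N(\mathrm{id})|\ge1/\varepsilon,\ \ Z_k^N\ge1/\varepsilon\}\tag{7}$$

the *failure event*. Let $\Phi=(1,1_B,\mathrm{id})$. The next lemma adapts the principle of a single big jump for heavy-tailed sums (see Foss et al., 2013) to the filter.

**Lemma 3.** (One heavy particle). Fix $1\le j\le k$. Let $D_N$ be Borel sets of paths $x_{0:j}$ on which $|x_j|\to\infty$ and $W_jh_j/N\to\infty$ uniformly. Put

$$\Lambda_N=\sum_i\mathbb P(X_j^{(i)}\in D_N\mid\mathcal F_{j-1}).$$

If $\mathbb P(\Lambda_N\ge\theta_N)\to1$ for some numbers $\theta_N>0$, then for large $N$,

$$\mathbb P(\mathcal E_k)\ge\theta_N/4-\mathbb E|M_k(\Phi)-M_j(\Phi)|.\tag{8}$$

**Proof.** Let $C_0=4\gamma_k(|\Phi|)$ and

$$H=\{\Lambda_N\ge\theta_N,\ \ Z_{j-1}^N\ge Z_{j-1}/2,\ \ M_{j-1}(|\Phi|)\le C_0\}\in\mathcal F_{j-1}.$$

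By Markov's inequality and consistency, $\mathbb P(H)\ge1/2$ for large $N$. Write $M_j(|\Phi|)=\sum_iY_i$ according to (4), and define

$$H_i=H\cap\{X_j^{(i)}\in D_N\}\cap\Big\{\sum_{i'\ne i}Y_{i'}\le2C_0\Big\}.$$

On $H$, the last event has conditional probability at least $1/2$ given $\mathcal F_{j-1}$. It is also conditionally independent of $X_j^{(i)}$. Therefore

$$\sum_i\mathbb P(H_i)\ge\tfrac12\mathbb E[1_H\Lambda_N]\ge\theta_N/4.$$

On $H_i$, the quantity $U_i=Z_{j-1}^N(W_jh_j)(X_j^{(i)})/N$ tends to infinity uniformly, and $Y_i\ge U_i$. Thus the events $H_i$ are disjoint for large $N$.

Suppose that $H_i$ occurs and that $|M_k(\Phi)-M_j(\Phi)|\le1$. Writing $x_j^{(i)}$ for the endpoint of $X_j^{(i)}$, we have

$$|\gamma_k^N(\Phi)-U_iK_j(x_j^{(i)},\Phi)|\le2C_0+1.$$

The first coordinate gives $Z_k^N/U_i\to1$. The other coordinates and Lemma 2 give $\pi_k^N(B)\to0$ and $|\pi_k^N(\mathrm{id})|\to\infty$. These limits are uniform, so $\mathcal E_k$ occurs once $N$ is large. Finally, Markov's inequality bounds the probability that $|M_k(\Phi)-M_j(\Phi)|>1$. ∎

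## 3. CONVERGENCE RATES FOR THE POISSON REGRESSION MODEL

We first compute the weights. We then find the most probable paths on which a weight is of order $N$, and apply Lemmas 1 and 3. Put

$$u_j=\beta_j^TA_jx_{j-1},\qquad s_j=\beta_j^Tx_j,\qquad v_j=\beta_j^TQ_j\beta_j.$$

We regard $u_j$ and $s_j$ as linear functions of the path, and omit $j$ when the step is clear.

### 3.1 Kalman and Laplace importance distributions

A Kalman update for count data uses approximations of the predicted mean and variance of $y$ and of its covariance with the state (see Tronarp et al., 2018). Starting from $\mathcal N(Ax_{j-1},Q)$, the standard approximations take the form $ae^u$, $ae^u+be^{2u}$ and $ce^u$, respectively.

**Definition 4.** (Kalman importance distribution). Let $a,b>0$ and $c\in\mathbb R^n$ be independent of $x_{j-1}$, with $\rho:=c^TQ^{-1}c/b\in(0,1]$. The Kalman importance distribution is

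$$q_j=\mathcal N\Big(Ax_{j-1}+c\,\frac{y-ae^u}{a+be^u},\ \ Q-\frac{e^u\,cc^T}{a+be^u}\Big).\tag{9}$$

The extended Kalman filter has $(a,b,c)=(1,v,Q\beta)$, so $\rho=1$.

A sigma-point rule with positive weights represents the state noise by a discrete random vector $\xi$ with mean zero and covariance $Q$. It gives

$$a=\mathbb Ee^{\beta^T\xi},\qquad b=\operatorname{Var}(e^{\beta^T\xi}),\qquad c=\operatorname{Cov}(\xi,e^{\beta^T\xi}).$$

Here $c\ne0$ because $\beta^Tc=\operatorname{Cov}(\beta^T\xi,e^{\beta^T\xi})>0$. The number $\rho$ is the fraction of the variance of $e^{\beta^T\xi}$ explained by affine regression on $\xi$. Thus $\rho=1$ exactly when this linearization has no residual. That holds for every rule with $n+1$ nodes, including the scalar two-point cubature rule. Exact Gaussian moments give $\rho=v/(e^v-1)<1$.

**Definition 5.** (Laplace importance distribution). Let $\hat s$ be the unique solution of $\hat s+ve^{\hat s}=u+vy$, and put $\lambda=e^{\hat s}$. Matching the mode and Hessian of $\log(g_jf_j)$ gives

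$$q_j=\mathcal N\big(Ax_{j-1}+Q\beta(y-\lambda),\ (Q^{-1}+\lambda\beta\beta^T)^{-1}\big).\tag{10}$$

This is the distribution of Kokkala and Särkkä (2015, Theorems 7 and 8). The next lemma follows their idea of reducing the weight to scalar quantities.

**Lemma 6.** (Expressions for the weights). For (9), let $t=c^TQ^{-1}(x_j-Ax_{j-1})/\sqrt{\rho b}$. Then

$$\log W_j=\log g_j-\frac{t^2}2+\frac{(t-\mu)^2}{2\sigma^2}+\log\sigma,\tag{11}$$

where

$$\mu=\sqrt{\rho b}\,\frac{y-ae^u}{a+be^u},\qquad\sigma^2=1-\frac{\rho be^u}{a+be^u}.\tag{12}$$

In particular, $\mu$ is bounded, and $\sigma^2$ decreases from $1$ to $1-\rho$ as $u$ increases. For (10),

$$\log W_j=\log g_j+\frac\lambda2(s-\hat s)^2+(\lambda-y)(s-u)+\frac v2(\lambda-y)^2-\frac12\log(1+v\lambda).\tag{13}$$

**Proof.** The variable $t$ is the component of $Q^{-1/2}(x_j-Ax_{j-1})$ along $Q^{-1/2}c$. Its law is $\mathcal N(0,1)$ under $f_j$ and $\mathcal N(\mu,\sigma^2)$ under (9). Under both, the orthogonal component is standard normal and independent of $t$. This gives (11). For (13), expand the quadratic form of (10) and use $\det(\mathrm{Id}+\lambda Q\beta\beta^T)=1+v\lambda$. ∎

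### 3.2 Subpolynomial rates

We treat two cases together. Each has a scale $R=R_N$ and functions $F_j$ of the path. Write $u^+=\max(u,0)$.

| Case | Importance distribution at steps $1,\dots,k$ | $R$ | $F_j$ |
|---|---|---|---|
| (L) | Laplace | $(\log N)^{1/3}$ | $u_j^+s_j^2/(2v_j)$ |
| (K) | Kalman with $\rho_j=1$ | $\log\log N$ | $u_j^+$ |

In both cases $R^2=o(\log N)$. The function $F_j$ is continuous and positively homogeneous, of degree three in case (L) and one in case (K). For a path $z=z_{0:k}$, put

$$I(z)=\frac12z_0^TP_0^{-1}z_0+\frac12\sum_{l=1}^k(z_l-A_lz_{l-1})^TQ_l^{-1}(z_l-A_lz_{l-1}).\tag{14}$$

Let $\mathcal C=\{z:s_1(z)\le0,\dots,s_k(z)\le0\}$. With $\inf\emptyset=\infty$, define

$$\kappa_{j,k}=\inf\{I(z):z\in\mathcal C,\ F_j(z)\ge1\},\qquad\kappa_k=\min_{1\le j\le k}\kappa_{j,k}.\tag{15}$$

Since $I$ is positive definite, each finite infimum is attained and positive. Since $A_1^T\beta_1\ne0$, some path in $\mathcal C$ has $u_1>0>s_1$, and scaling it shows that $\kappa_{1,k}<\infty$. Hence $0<\kappa_k<\infty$. This constant depends neither on the counts nor on $m_0$.

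**Lemma 7.** (Location of large weights). In either case, fix $1\le j\le k$ and $r<\infty$.

(a) Let $0<\eta<1/2$. For large $N$, the conditions $|z|\le r$ and $F_j(z)\le1-2\eta$ imply $W_j(Rz)\le N^{1-\eta}$.

(b) Let $F_j(z)>1$ and $s_j(z)\le0$, and in case (K) let $t_j(z)\ne0$. Then $\liminf_N\log W_j(Rz)/\log N>1$.

(c) For large $N$, $|\nabla\log W_j(x)|\le e^{CR}$ on $|x|\le rR$.

**Proof.** All estimates are uniform on $|x|\le rR$, where $\log g_j=-e^s+O(R)$.

Consider case (L). If $\hat s\ge0$, then $v\lambda\le u+vy$. Hence $u\ge-vy$, $\hat s=O(\log R)$ and $v\lambda=u+O(\log R)$. If $\hat s<0$, then $u<v$, and $\lambda$, $\lambda|\hat s|$ and $\lambda\hat s^2$ are bounded. In both situations,

$$\lambda=u^+/v+O(\log R),\qquad\lambda|\hat s|=O(R\log R),\qquad\lambda\hat s^2=O(R\log^2R).$$

Substitution in (13) gives

$$\log W_j(Rz)=F_j(z)\log N-e^{Rs_j(z)}+O(R^2\log R).$$

The remainder is $o(\log N)$, which proves (a) and (b).

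In case (K), we have $\sigma^{-2}=1+(b/a)e^u$, and (11) gives

$$\log W_j(Rz)=\frac b{2a}(\log N)^{u_j(z)}\big(Rt_j(z)+O(1)\big)^2-e^{Rs_j(z)}+O(R).$$

The first term is $o(\log N)$ under the conditions of (a). Under those of (b), its ratio to $\log N$ tends to infinity.

For (c), differentiate (11) and (13). The functions $\mu$, $\log\sigma$, $\hat s$ and $\lambda$ have bounded derivatives in $u$, and every other factor that occurs is at most $e^{CR}$ in absolute value. ∎

The next lemma uses Laplace's method, in the form familiar from large deviation theory.

**Lemma 8.** (Tail of the weights). In either case, for $1\le j\le k$ and $0<\eta<1/2$,

$$\limsup_N R^{-2}\log\gamma_k(W_j>N^{1-\eta})\le-(1-2\eta)^2\kappa_{j,k}.$$

**Proof.** The density of $\gamma_k$ is

$$\exp\{-I(x)+O(1+|x|)\}\prod_{l=1}^kg_l(x_l).\tag{16}$$

Write $x=Rz$ and fix $r,\delta>0$. By Lemma 7(a), for large $N$ the event is covered by three sets.

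- The set $\{|z|>r\}$ has mass at most $\exp(-r^2R^2/C+O(R))$, with $C$ independent of $r$.
- The set $\{\max_ls_l(z)>\delta\}$ has mass at most $\sum_l\sup_{s>\delta R}\exp(y_ls-e^s)$. This is eventually smaller than $e^{-CR^2}$ for every $C$.
- The compact set $S_\delta=\{|z|\le r,\ \max_ls_l(z)\le\delta,\ F_j(z)\ge1-2\eta\}$ has mass at most $\exp(-R^2\inf_{S_\delta}I+O(R))$.

By compactness, $\inf_{S_\delta}I$ increases to $\inf_{S_0}I$ as $\delta\downarrow0$. If $z\in S_0$, then $z/(1-2\eta)$ is feasible in (15), so $I(z)\ge(1-2\eta)^2\kappa_{j,k}$. Let $\delta\downarrow0$ and then $r\to\infty$. ∎

For the lower bound we need weights only slightly larger than $N/h_j$, because much larger ones are sampled too rarely. The earlier weights on the same path must be small, so that the filter actually reaches the required ancestors.

**Lemma 9.** (Paths with a critical weight). In either case, let $\kappa_{j,k}=\kappa_k$ and $\delta>0$. There are $\eta\in(0,1/2)$ and balls $D_N$ of paths $x_{0:j}$ such that, for large $N$, every path in $D_N$ satisfies

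$$|x_j|\ge\eta R,\qquad RN\le W_jh_j\le eRN,\qquad W_l\le N^{1-\eta}\quad(l<j),\tag{17}$$

and $\gamma_k(x_{0:j}\in D_N)\ge\exp\{-(\kappa_k+\delta)R^2\}$.

**Proof.** Let $z^*$ attain $\kappa_{j,k}$. If $F_l(z^*)>1$ for some $l$, shrinking $z^*$ would give $\kappa_{l,k}<\kappa_k$. Hence $F_j(z^*)=1\ge F_l(z^*)$ for all $l$.

We make three small perturbations. First, multiply the block $z_j^*$ in case (L), or $z_{j-1}^*$ in case (K), by a factor slightly above one. This preserves $\mathcal C$, makes $F_j>1$, and leaves $F_l$ unchanged for $l<j$. Second, shrink the whole path slightly, keeping $F_j>1$. Third, move it slightly into the interior of $\mathcal C$, avoiding the hyperplane $t_j=0$ in case (K). The resulting path $z$ satisfies

$$I(z)<\kappa_k+\delta,\qquad1<F_j(z)<2,\qquad F_l(z)<1\ \ (1\le l<j),\qquad s_l(z)<0\ \ (1\le l\le k).\tag{18}$$

Next we control $h_j$. Restricting its defining integral to a unit ball gives $-C(1+|x_j|^2)\le\log h_j(x_j)\le0$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log h_j$ is concave. For fixed $r$, its oscillation on $|x_j|\le2rR$ is $O(R^2)$. It is therefore $O(R)$-Lipschitz on $|x_j|\le rR$.

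Put $G=\log(W_jh_j)$. Lemma 7(a) gives $G(Rz/2)\le\log N$ for large $N$. Lemma 7(b) and $\log h_j(Rz_j)=O(R^2)$ give $G(Rz)>\log(RN)+1$. By continuity, there is $\vartheta_N\in[1/2,1]$ such that $\bar x=\vartheta_NRz$ satisfies $G(\bar x)=\log(RN)+1/2$.

Let $D_N$ have center $\bar x_{0:j}$ and radius $e^{-C'R}$. For sufficiently large fixed $C'$, Lemma 7(c) and the Lipschitz bound give $|G-G(\bar x)|\le1/2$ on $D_N$. This is the middle condition of (17). For small $\eta$, the first condition follows from $z_j\ne0$. The last follows from (18), uniform continuity of $F_l$ on compact sets, and Lemma 7(a).

Finally, integrate (16) over the ball of the same radius about $\bar x$ in the full path space. Its volume is $e^{-O(R)}$. On it, all $s_l\le0$, so $\log g_l=O(R)$, and $I(x)\le R^2I(z)+O(R)$. The bound on the mass now follows from (18). ∎

**Theorem 10.** (Exact logarithmic rates). Consider case (L) or (K), and fix $k\ge1$ and $p\ge1$.

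(a) For every Borel test function $\phi$ with $|\phi(x)|\le Ce^{C|x|}$,

$$\mathbb E|\pi_k^N(\phi)-\pi_k(\phi)|^p\le\exp\{-(\kappa_k+o(1))R^2\}.\tag{19}$$

(b) Equality holds in (19) for $\phi=\mathrm{id}$ and for the indicator of any ball. Moreover, $\mathbb E|Z_k^N-Z_k|$ and $\mathbb P(\mathcal E_k)$ are both of the form $\exp\{-(\kappa_k+o(1))R^2\}$.

**Proof.** *Upper bound.* All moments of $\phi$ under $\gamma_k$ are finite. By Hölder's inequality, for every $m>1$,

$$\gamma_k(|\phi|1_{\{W_j>T\}})\le C_m\,\gamma_k(W_j>T)^{1-1/m}.$$

Apply Lemma 1 with $T=N^{1-\eta}$, and then Lemma 8. The term of order $N^{-\eta/2}$ is negligible because $R^2=o(\log N)$. Letting $\eta\downarrow0$ and $m\to\infty$ gives

$$\limsup_NR^{-2}\log\mathbb E|M_j(\phi)-M_{j-1}(\phi)|\le-\kappa_{j,k},\qquad0\le j\le k,\tag{20}$$

where $\kappa_{0,k}=\infty$. Summing the increments bounds $\mathbb E|\gamma_k^N(\phi)-\gamma_k(\phi)|$ by the right side of (19). The choice $\phi=1$ gives the upper bound for the likelihood.

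Let $\Delta=\pi_k^N(\phi)-\pi_k(\phi)=\gamma_k^N(\phi-\pi_k(\phi))/Z_k^N$. By (6),

$$\mathbb E\min(1,|\Delta|)\le CN^{-1/2}+\frac2{Z_k}\mathbb E|\gamma_k^N(\phi-\pi_k(\phi))|\le e^{-(\kappa_k+o(1))R^2}.\tag{21}$$

We next show that every moment of $\Delta$ is bounded in $N$. The means in (9) and (10) grow at most linearly in $|x_{j-1}|$; for (10), use $\lambda\le1+y+|u|/v$. The covariances are at most $Q_j$. Hence, if the particles are generated from $(k+1)N$ standard normal vectors $\zeta_j^{(i)}$, then

$$\max_i|x_k^{(i)}|\le C\big(1+\max_{i,j}|\zeta_j^{(i)}|\big).$$

It follows that $\mathbb E\max_i|\phi(x_k^{(i)})|^{4m}\le C_mN$. Split according to whether $Z_k^N\ge Z_k/2$. Hölder's inequality and (6) give

$$\mathbb E\pi_k^N(|\phi|^m)\le\frac2{Z_k}\gamma_k(|\phi|^m)+(C_mN)^{1/4}(CN^{-1/2})^{3/4}=O(1).$$

So the moments of $\Delta$ are bounded, by Jensen's inequality. Consequently,

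$$\mathbb E|\Delta|^p\le\mathbb E\min(1,|\Delta|)+C_{m,p}\,\mathbb P(|\Delta|>1)^{1-1/m}$$

for every $m>1$. Together with (21), this proves (a). It also bounds $\mathbb P(\mathcal E_k)$, since on $\mathcal E_k$ the error for $1_B$ is at least $\pi_k(B)-\varepsilon$.

*Lower bound.* Let $j$ be the **largest** index with $\kappa_{j,k}=\kappa_k$. Choose $\delta>0$ so that $\kappa_k+2\delta<\kappa_{l,k}$ for all $j<l\le k$. Put $\theta_N=\exp\{-(\kappa_k+2\delta)R^2\}$. By (20), the later steps are negligible:

$$\mathbb E|M_k(\Phi)-M_j(\Phi)|=o(\theta_N).\tag{22}$$

Take $D_N$ and $\eta$ from Lemma 9, and let $\psi=1_{D_N}(x_{0:j})$. With $T=N^{1-\eta}$, the first term of (5) vanishes at every step before $j$. Hence

$$\mathbb E|M_{j-1}(\psi)-\gamma_k(\psi)|\le jN^{-\eta/2}=o(\gamma_k(\psi)).$$

On the other hand, (4) and (17) give

$$M_{j-1}(\psi)=\mathbb E[M_j(\psi)\mid\mathcal F_{j-1}]\le eR\,Z_{j-1}^N\Lambda_N.$$

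With probability tending to one, $M_{j-1}(\psi)\ge\gamma_k(\psi)/2$ and $Z_{j-1}^N\le2$. On this event, for large $N$,

$$\Lambda_N\ge\frac{\gamma_k(\psi)}{4eR}\ge\theta_N.$$

Lemma 3 and (22) now give $\mathbb P(\mathcal E_k)\ge\theta_N/5$ for large $N$. Letting $\delta\downarrow0$ proves the claim about $\mathbb P(\mathcal E_k)$. For sufficiently small fixed $\varepsilon$, the errors of $\pi_k^N(B)$, $\pi_k^N(\mathrm{id})$ and $Z_k^N$ all exceed a positive constant on $\mathcal E_k$. This proves the remaining lower bounds. ∎

### 3.3 Polynomial rates

When $\rho<1$, the variance in (12) stays away from zero, and the rate is of a different kind.

**Theorem 11.** (Kalman updates with a residual). Suppose that (9) is used with $\rho_j<1$ at every step $j\le k$. Put $\alpha=\min_{j\le k}(1/\rho_j-1)$.

(a) For bounded Borel $\phi$, $p\ge2$ and $0<\alpha'<\alpha$,

$$\mathbb E|\pi_k^N(\phi)-\pi_k(\phi)|^p\le C\|\phi\|_\infty^p\,(N^{-p/2}+N^{-\alpha'}).$$

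(b) We have $\mathbb P(\mathcal E_k)\ge N^{1-1/\rho_k-o(1)}$.

In particular, if $\rho_k=\max_{j\le k}\rho_j$ and $p\ge\max(2,2\alpha)$, then both $\mathbb P(\mathcal E_k)$ and $\mathbb E|\pi_k^N(B)-\pi_k(B)|^p$ are $N^{-\alpha+o(1)}$.

**Proof.** (a) Let $r=1+\alpha'$ and $b_N=N^{-p/2}+N^{-\alpha'}$. We may assume that $\phi$ is scalar and $|\phi|\le1$. In the integral of $(f_j/q_j)^rq_j$, the coefficient of $-t^2/2$ is

$$r-\frac{r-1}{\sigma^2}\ge\frac{1-r\rho_j}{1-\rho_j}>0.$$

Since $\mu$ and $1/\sigma$ are bounded and $g_j\le1$, it follows that $\sup_{x_{j-1}}\int W_j^rq_j\,dx_j<\infty$.

Thus, given $\mathcal F_{j-1}$, the variables $V_i=(W_j\phi)(X_j^{(i)})$ are independent with uniformly bounded $r$th moments. Let $U_\phi$ be their average. Its conditional mean is $\pi_{j-1}^N(L\phi)$, where $L\phi=\int\phi\,g_jf_j\,dx_j$ satisfies $|L\phi|\le1$.

Replace $V_i$ by $V_i1_{\{|V_i|\le N\}}$. This changes the average with probability at most $CN^{-\alpha'}$, and changes its conditional mean by at most $CN^{-\alpha'}$. The truncated variables have $m$th absolute moments at most $CN^{\max(m-r,0)}$.

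Rosenthal's (1970) inequality states that independent centered variables $\xi_i$ satisfy, for $p\ge2$,

$$\mathbb E\Big|\sum_i\xi_i\Big|^p\le C_p\Big\{\Big(\sum_i\mathbb E\xi_i^2\Big)^{p/2}+\sum_i\mathbb E|\xi_i|^p\Big\}.$$

It bounds the conditional $p$th central moment of the truncated average by

$$C\big(N^{-(p/2)\min(1,\alpha')}+N^{-\min(p-1,\alpha')}\big)\le Cb_N.$$

Therefore $\mathbb E\min(1,|U_\phi-\pi_{j-1}^N(L\phi)|^p)\le Cb_N$.

Put $\ell=\pi_{j-1}(L1)>0$. Since $\pi_j^N(\phi)=U_\phi/U_1$ has modulus at most one,

$$|\pi_j^N(\phi)-\pi_j(\phi)|\le\min\Big\{2,\ \frac{|U_\phi-\pi_{j-1}(L\phi)|+|U_1-\ell|}{\ell}\Big\}.$$

The claim follows by induction on $j$. At $j=0$ it is Rosenthal's inequality for bounded variables.

(b) We work at step $k$. Fix $0<\rho'<\rho$ and $\delta>0$. By (12) and $A^T\beta\ne0$, there is a ball $B'$ of previous states on which $\sigma^2\le1-\rho'$. Choose the sign of $d=\pm c/\sqrt{\rho b}$ so that $\beta^Td\le0$. Define

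$$\tau=\sqrt{2(1+\delta)(1/\rho'-1)\log N},\qquad D_N=\{x_{k-1}\in B',\ |x_k-Ax_{k-1}-\tau d|\le1\}.$$

On $D_N$, we have $|x_k|\to\infty$ uniformly and $t=\pm\tau+O(1)$. Also, $s$ is bounded above, so $\log g_k=O(\tau)$. Lemma 6 and its proof give

$$\log W_k\ge(1+\delta)\log N-O(\tau),\qquad\log q_k\ge-\frac{\tau^2}{2(1-\rho)}-O(\tau).$$

By (3),

$$\Lambda_N\ge\pi_{k-1}^N(B')\,N^{1-(1+\delta)(1/\rho'-1)/(1-\rho)-o(1)}.$$

Since $\pi_{k-1}^N(B')\to\pi_{k-1}(B')>0$ in probability, Lemma 3 applies with $j=k$, where the last term of (8) vanishes. Let $\delta\downarrow0$ and $\rho'\uparrow\rho$. The final assertion follows by combining (a) and (b). ∎

### 3.4 Almost sure convergence

Rohrbach and Jack (2022) showed that independent runs of a consistent algorithm need not converge almost surely. Their example uses an unbounded test function under a stable law. Here the same failure occurs for an indicator function.

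**Corollary 12.** (Almost sure non-convergence). Suppose that the runs for different $N$ are independent. In cases (L) and (K), for every $k\ge1$ and every ball $B$, almost surely

$$\liminf_N\pi_k^N(B)=0,\qquad\limsup_N|\pi_k^N(\mathrm{id})|=\infty.\tag{23}$$

This holds even along $N=1^d,2^d,3^d,\dots$, for any fixed integer $d\ge1$.

In the setting of Theorem 11, (23) holds along all $N$ if $\rho_k>1/2$. If instead $\max_{j\le k}\rho_j<1/2$, then $\pi_k^N(\phi)\to\pi_k(\phi)$ almost surely for each bounded Borel $\phi$.

**Proof.** In each divergent case, Theorem 10(b) or 11(b) gives $\sum_N\mathbb P(\mathcal E_k)=\infty$ along the stated sequence. Apply the second Borel–Cantelli lemma for countably many $\varepsilon\downarrow0$. In the last case $\alpha>1$, so the bound of Theorem 11(a) is summable for $p=4$ and $1<\alpha'<\alpha$. ∎

## 4. EXPLICIT CONSTANTS AND AN EXAMPLE

**Proposition 13.** (Closed forms). Let $v=v_1$ and $\nu=\beta_1^TA_1P_0A_1^T\beta_1$. Then

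$$\kappa_1=\frac12\Big(\frac1\nu+\frac1v\Big)\ \text{ in case (K)},\qquad\kappa_1=\frac{3(1+\chi)}{2(2v\chi)^{1/3}}\ \text{ in case (L)},$$

where $\chi=(1+\sqrt{9+8v/\nu})/2$. If $n=1$ and all $A_j$ and $\beta_j$ are positive, then $\kappa_k=\kappa_1$ for every $k$.

**Proof.** For $k=1$, the minimum of $I$ with $u_1=u$ and $s_1=s$ prescribed is $u^2/(2\nu)+(u-s)^2/(2v)$. In case (K), its constrained minimum is at $u=1$, $s=0$.

In case (L), put $s=-\chi u$ with $\chi>0$. The active constraint is $u^3\chi^2=2v$, and the cost becomes

$$(2v)^{-1/3}\chi^{-4/3}\big(v/\nu+(1+\chi)^2\big).$$

It diverges at $0$ and $\infty$, and its only stationary point solves $\chi^2-\chi=2(1+v/\nu)$. There, $v/\nu+(1+\chi)^2=\tfrac32\chi(1+\chi)$, which gives the formula.

In the positive scalar model, $s_{j-1}\le0$ forces $u_j\le0$, so $\kappa_{j,k}=\infty$ for $j\ge2$. The minimizer for $k=1$ extends within $\mathcal C$ at no cost by $z_l=A_lz_{l-1}$. Thus $\kappa_{1,k}=\kappa_1$. ∎

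In this scalar model, the first step determines the rate at every later fixed time. In general, later steps also enter (15). For $j\ge2$, the constraints $s_{j-1}\le0<u_j$ are compatible unless $A_j^T\beta_j$ is a positive multiple of $\beta_{j-1}$.

As an example, take $n=1$ and $A_j=\beta_j=Q_j=P_0=1$. For any counts, any fixed $k\ge1$ and any bounded interval $B$ of positive length, the errors are as follows.

| Importance distribution | Mean square error of $\pi_k^N(B)$ |
|---|---|
| Split-Gaussian (Kokkala and Särkkä, 2015) | $O(N^{-1})$ |
| Kalman with exact moments | $N^{-(e-2)+o(1)}$ |
| Laplace | $\exp\{-(\kappa+o(1))(\log N)^{2/3}\}$, with $\kappa\approx3.10$ |
| Extended Kalman or two-point cubature | $\exp\{-(1+o(1))(\log\log N)^2\}$ |

## 5. CONCLUSION AND DISCUSSION

We have determined the logarithmic convergence rates of the Laplace and extended Kalman particle filters in nondegenerate Poisson regression. Both converge in every $L^p$, more slowly than any power of $N$, and neither converges almost surely over independent runs. As $\epsilon\to0$, a mean square error $\epsilon$ for the filter mean is reached at

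$$\log N\sim\Big(\frac{\log(1/\epsilon)}{\kappa_k}\Big)^{3/2}\ \text{ in case (L)},\qquad\log\log N\sim\Big(\frac{\log(1/\epsilon)}{\kappa_k}\Big)^{1/2}\ \text{ in case (K)}.$$

The proof also identifies the mechanism. An ancestor that predicts a high intensity receives a very narrow importance distribution. Occasionally one of its offspring falls at a low intensity and takes almost all the weight. Such rare failures determine every moment of the error, which is why $\kappa_k$ does not depend on $p$.

The results are asymptotic at a fixed time and need not describe moderate $N$. In the example, the leading Laplace expression exceeds $1/N$ only when $\log N$ is above roughly $30$. We have not treated systematic or adaptive resampling, singular covariances, or Kalman variants in which each particle carries its own covariance between steps. In the polynomial case, our upper and lower bounds are shown to match only when $\rho_k$ is the largest value so far and $p\ge\max(2,2\alpha)$.

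## REFERENCES

- Cappé, O., Moulines, E., and Rydén, T. (2005). *Inference in Hidden Markov Models*. Springer.
- Chan, J.C.C. (2026). Exact rejection sampling for non-Gaussian state space models. arXiv:2608.21619.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *The Annals of Applied Probability*, 28(2), 1099–1135.
- Crisan, D. and Doucet, A. (2002). A survey of convergence results on particle filtering methods for practitioners. *IEEE Transactions on Signal Processing*, 50(3), 736–746.
- Del Moral, P. (2004). *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer.
- Douc, R. and Moulines, E. (2008). Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *The Annals of Statistics*, 36(5), 2344–2376.
- Doucet, A., Godsill, S.J., and Andrieu, C. (2000). On sequential Monte Carlo sampling methods for Bayesian filtering. *Statistics and Computing*, 10(3), 197–208.
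- Foss, S., Korshunov, D., and Zachary, S. (2013). *An Introduction to Heavy-Tailed and Subexponential Distributions*, 2nd edition. Springer.
- Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D.J., and Krishnamurthy, A. (2026). Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.
- Kokkala, J. and Särkkä, S. (2015). On the (non-)convergence of particle filters with Gaussian importance distributions. *IFAC-PapersOnLine*, 48(28), 793–798.
- Koopman, S.J., Shephard, N., and Creal, D. (2009). Testing the assumptions behind importance sampling. *Journal of Econometrics*, 149(1), 2–11.
- Mbalawata, I.S. and Särkkä, S. (2016). Moment conditions for convergence of particle filters with unbounded importance weights. *Signal Processing*, 118, 133–138.
- Pitt, M.K., Tran, M.-N., Scharth, M., and Kohn, R. (2013). On the existence of moments for high dimensional importance sampling. arXiv:1307.7975.
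- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 335–343.
- Rohrbach, P.B. and Jack, R.L. (2022). Convergence of random-weight sequential Monte Carlo methods. arXiv:2208.12108.
- Rosenthal, H.P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8, 273–303.
- Tronarp, F., García-Fernández, Á.F., and Särkkä, S. (2018). Iterative filtering and smoothing in nonlinear and non-Gaussian systems using conditional moments. *IEEE Signal Processing Letters*, 25(3), 408–412.
- van der Merwe, R., Doucet, A., de Freitas, N., and Wan, E. (2000). The unscented particle filter. In *Proceedings of NIPS*, 584–590.
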